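# An Elementary Analysis of Multiplicative Updates for On-Line Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Helmbold, Schapire, Singer and Warmuth that the exponentiated gradient update nearly matches the growth rate of every constant-rebalanced portfolio. The theorem is obtained with its original constants, for every learning rate and every initial portfolio. Earlier proofs rest on Hoeffding's lemma or its dual, Pinsker's inequality. Ours needs one variance computation, the exponential series, and the inequality $1+y\le e^y$. The same calculation gives universality of the smoothed update, as well as the $T^{2/3}$ regret bound previously derived from self-concordance and relative smoothness.

# 1 Introduction

We give a short, self-contained proof of the main theorem of Helmbold, Schapire, Singer and Warmuth [7, Theorem 1]. The theorem concerns a market of $N$ stocks in which each day's worst price relative is at least $r$ times the best. It implies that, over $T$ days, the logarithmic wealth of the suitably tuned exponentiated gradient update trails that of the best constant-rebalanced portfolio by at most $\sqrt{2T\log N}/(2r)$.

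A small example shows where earlier proofs do more work than necessary. The update is driven by the ratios of the stocks' returns to the investor's own return. These ratios lie in $[0,1/r]$, and the usual analysis allows for any distribution on that interval. Now take two stocks with price relatives $1$ and $r=1/9$. An investor who divides the wealth evenly sees the ratios $9/5$ and $1/5$, which span little of $[0,9]$. An investor who puts one tenth in the better stock sees the ratios $5$ and $5/9$, but the large ratio now has little weight. The two variances are $16/25$ and $16/9$, whereas the usual analysis provides for $81/4$.

A stock can beat the portfolio by a wide margin only if the portfolio holds little of it. For this reason, the variance never exceeds a quarter of what the range allows. With a factor of four to spare, no sharp inequality is needed, and a crude comparison of two power series proves the theorem.

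# 2 Preliminaries

## 2.1 Portfolios and regret

There are $N\ge2$ stocks. A *portfolio* is a vector in $\mathbb R^N$ with non-negative entries summing to one. On day $t$ the investor chooses a portfolio $\mathbf w^t$, the market reveals a non-zero vector $\mathbf x^t$ of non-negative *price relatives*, and the wealth is multiplied by $\mathbf w^t\cdot\mathbf x^t$. A *constant-rebalanced portfolio* uses the same vector $\mathbf u$ every day. The investor's *regret* against it is

$$R_T(\mathbf u)=\sum_{t=1}^T\log(\mathbf u\cdot\mathbf x^t)-\sum_{t=1}^T\log(\mathbf w^t\cdot\mathbf x^t).$$

Rescaling $\mathbf x^t$ affects neither the regret nor the update (2) below, so we take $\max_i x_i^t=1$ throughout. An algorithm is *universal* if the supremum of $R_T(\mathbf u)/T$ over all $\mathbf u$ and all markets tends to zero as $T\to\infty$.

## 2.2 Relative entropy

Apart from the exponential series, the only analytic fact we use is

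$$1+y\le e^y,\qquad\text{or equivalently}\qquad \log s\le s-1\quad(s>0). \tag{1}$$

The relative entropy of two portfolios is $D(\mathbf u\|\mathbf v)=\sum_i u_i\log(u_i/v_i)$, where the sum runs over the indices with $u_i>0$. It is non-negative, since (1) gives $-D(\mathbf u\|\mathbf v)\le\sum_{i:u_i>0}(v_i-u_i)\le0$.

## 2.3 Related work

Universal portfolios are due to Cover [6]. Helmbold et al. [7] adapted the exponentiated gradient method of Kivinen and Warmuth [10] to this problem, and Theorems 1 and 2 and Corollary 3 below are theirs. Other algorithms have since been given better guarantees for unrestricted markets; see, for instance, Orseau, Lattimore and Legg [12] and the preprint of Jouanne, Santoni and Scullin [9].

The proof in [7] has two parts: a telescoping sum of relative entropies, and a bound on the normalizing factor of the update. The first part is routine, and we keep it. The difficulty is in the second, where the exponential is replaced by a chord and the inequality $\log(1-q+qe^y)\le qy+y^2/8$, for $q\in[0,1]$, is quoted from an earlier paper. These two steps make up Hoeffding's lemma [8]. Its standard proofs differentiate a logarithmic moment generating function twice, bound the second derivative uniformly over all exponential reweightings, and apply Taylor's theorem.

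The simplest earlier proof we know with the original constant is that of Cesa-Bianchi and Lugosi [4, Chapter 10]. It reduces the problem to the exponentially weighted forecaster, whose analysis again uses Hoeffding's lemma. Orabona [11, Section 10.2] uses the mirror descent bound, which rests on Pinsker's inequality, and states a tuned bound twice as large. Tsai, Cheng and Li [13] improve the dependence on $r$ for learning rates below $r$, using self-concordant barriers and relative smoothness.

The closest work in method is that of Cesa-Bianchi, Mansour and Stoltz [5, Lemma 4]. They bound the normalizing factor by a variance when the learning rate times the range of the payoffs is at most one, and they mention portfolio selection as an application. Theorem 1 has no such restriction on the learning rate.

Our individual tools are classical. The variance computation uses the inequality of Bhatia and Davis [3] and yields a weak form of Kantorovich's inequality. Bounding higher moments by the second is the device behind the inequalities of Bernstein and Bennett [2]. Termwise comparison with a Gaussian series is familiar from the proof of $\cosh y\le e^{y^2/2}$; see also [1]. Our contribution is the observation that these tools give all of Theorem 1, with no case distinction and no loss in the constant. None of the cited results is assumed below.

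# 3 The multiplicative update

The algorithm $\mathrm{EG}(\eta)$ starts from a portfolio $\mathbf w^1$ and, for a learning rate $\eta>0$, sets

$$w_i^{t+1}\ \propto\ w_i^t\exp\left(\frac{\eta\,x_i^t}{\mathbf w^t\cdot\mathbf x^t}\right). \tag{2}$$

Suppose that all price relatives lie in $[r,1]$, where $r>0$, and put

$$a=\frac\eta r,\qquad z_i^t=r\left(\frac{x_i^t}{\mathbf w^t\cdot\mathbf x^t}-1\right).$$

Thus $z_i^t$ is the scaled excess return of stock $i$ over the portfolio. Subtracting $\eta$ from every exponent in (2) does not change the normalized weights, so

$$w_i^{t+1}=\frac{w_i^t\,e^{az_i^t}}{Z_t},\qquad Z_t=\sum_i w_i^t\,e^{az_i^t}. \tag{3}$$

# 4 Analysis

We first prove the main theorem. We then remove the lower bound on the price relatives and the need to know $T$.

**Theorem 1** *Suppose that $0<r\le x_i^t\le1$ for all $i$ and $t$. For all portfolios $\mathbf u,\mathbf w^1$ and every $\eta>0$, the algorithm $\mathrm{EG}(\eta)$ satisfies*

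$$R_T(\mathbf u)\le\frac{D(\mathbf u\|\mathbf w^1)}{\eta}+\frac{\eta T}{8r^2}.$$

*In particular, for uniform $\mathbf w^1$ and $\eta=2r\sqrt{2\log N/T}$, we have $R_T(\mathbf u)\le\sqrt{2T\log N}/(2r)$.*

**Proof** Fix a day, omit its index, and let $p=\mathbf w\cdot\mathbf x\in[r,1]$. Since $z_i=(r/p)(x_i-p)$, we have $|z_i|\le1$ and $\sum_iw_iz_i=0$. Moreover,

$$\sum_iw_i(x_i-p)^2=\sum_iw_i(x_i-p)(x_i-r)\le(1-r)(p-r).$$

Multiplying by $(r/p)^2$ and using $s(1-s)\le1/4$ twice gives

$$\sigma^2:=\sum_iw_iz_i^2\ \le\ r(1-r)\cdot\frac rp\Bigl(1-\frac rp\Bigr)\ \le\ \frac1{16}. \tag{4}$$

By (1), $\sum_iw_ie^{-az_i}\ge1$. Adding this sum to $Z$ cancels the odd powers of $a$. Since $z_i^{2k}\le z_i^2$ for $k\ge1$, we get

$$Z\ \le\ \sum_iw_i\bigl(e^{az_i}+e^{-az_i}\bigr)-1\ \le\ 1+2\sigma^2\sum_{k\ge1}\frac{a^{2k}}{(2k)!}\ \le\ \sum_{k\ge0}\frac{a^{2k}}{8^k\,k!}\ =\ e^{a^2/8}. \tag{5}$$

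The third inequality holds term by term, because $2\sigma^2\le1/8$ and $(2k)!/k!=2\cdot6\cdot10\cdots(4k-2)\ge8^{k-1}$.

It remains to sum over the days. We may assume that $D(\mathbf u\|\mathbf w^1)$ is finite, so that $w_i^t>0$ whenever $u_i>0$. By (1) and (3),

$$\eta\log\frac{\mathbf u\cdot\mathbf x^t}{\mathbf w^t\cdot\mathbf x^t}\ \le\ \sum_iu_i\,az_i^t\ =\ D(\mathbf u\|\mathbf w^t)-D(\mathbf u\|\mathbf w^{t+1})+\log Z_t. \tag{6}$$

Hence $\eta R_T(\mathbf u)\le D(\mathbf u\|\mathbf w^1)+Ta^2/8$, which is the first claim. For uniform $\mathbf w^1$ we have $D(\mathbf u\|\mathbf w^1)\le\log N$, and the stated $\eta$ makes each of the two terms at most $\sqrt{2T\log N}/(4r)$. ■

For markets with no lower bound $r$, Helmbold et al. define a smoothed algorithm $\widetilde{\mathrm{EG}}(\alpha,\eta)$. With $\mathbf 1=(1,\dots,1)$, let

$$\tilde{\mathbf x}^t=(1-\alpha/N)\,\mathbf x^t+(\alpha/N)\mathbf 1,\qquad \tilde{\mathbf w}^t=(1-\alpha)\,\mathbf w^t+(\alpha/N)\mathbf 1.$$

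The algorithm computes $\mathbf w^t$ by running $\mathrm{EG}(\eta)$ on the vectors $\tilde{\mathbf x}^t$, and invests according to $\tilde{\mathbf w}^t$. Its regret is measured by the actual returns $\tilde{\mathbf w}^t\cdot\mathbf x^t$. The next two deductions follow [7], and we include them for completeness.

**Theorem 2** *For every market, all portfolios $\mathbf u,\mathbf w^1$, and all $\alpha\in(0,1/2]$ and $\eta>0$, the algorithm $\widetilde{\mathrm{EG}}(\alpha,\eta)$ satisfies*

$$R_T(\mathbf u)\le2\alpha T+\frac{D(\mathbf u\|\mathbf w^1)}\eta+\frac{\eta T}{8(\alpha/N)^2}.$$

*If $\mathbf w^1$ is uniform and $T\ge2N^2\log N$, the choices $\alpha=(N^2\log N/(8T))^{1/4}$ and $\eta=\sqrt{8\alpha^2\log N/(N^2T)}$ give*

$$R_T(\mathbf u)\le2(2N^2\log N)^{1/4}\,T^{3/4}.$$

**Proof** We have $\mathbf u\cdot\mathbf x^t\le\mathbf u\cdot\tilde{\mathbf x}^t$. Since some entry of $\mathbf x^t$ equals one,

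$$\tilde{\mathbf w}^t\cdot\mathbf x^t\ \ge\ (1-\alpha)\,\mathbf w^t\cdot\mathbf x^t+\alpha/N\ \ge\ (1-\alpha)\,\mathbf w^t\cdot\tilde{\mathbf x}^t.$$

By (1), $-\log(1-\alpha)\le\alpha/(1-\alpha)\le2\alpha$. The regret therefore exceeds that of $\mathrm{EG}(\eta)$ on the smoothed market by at most $2\alpha T$. Theorem 1 with $r=\alpha/N$ gives the first claim.

For the second, the condition on $T$ ensures $\alpha\le1/2$, and $\eta$ is the tuned rate of Theorem 1. The regret is thus at most $2\alpha T+N\sqrt{2T\log N}/(2\alpha)=4\alpha T$, which is the stated bound. ■

When $T$ is unknown, the algorithm is run in stages $j=0,1,\dots$ of lengths $m_j=\lceil2^{\max(j,1)}N^2\log N\rceil$. Each stage restarts from the uniform portfolio, with the parameters of Theorem 2 for horizon $m_j$.

**Corollary 3** *The staged algorithm is universal.*

**Proof** Let $C=2(2N^2\log N)^{1/4}$. For fixed parameters the first bound of Theorem 2 increases with the number of days, so stage $j$ contributes regret at most $Cm_j^{3/4}$ even if it is unfinished. Suppose that day $T$ falls in stage $b\ge1$. Then $T\ge m_{b-1}\ge2^{b-1}N^2\log N$, and so $m_j\le2^{j+2}N^2\log N\le8T\,2^{j-b}$. Summing over $j\le b$ gives

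$$R_T(\mathbf u)\le\frac{C\,(8T)^{3/4}}{1-2^{-3/4}}=o(T),$$

uniformly in $\mathbf u$ and the market. The worst-case regret is also non-negative, as the market $\mathbf x^t=\mathbf 1$ shows. ■

Stopping one step earlier in (5) recovers the improved rates of Tsai, Cheng and Li [13]. Their general theorem gives the first bound below with $\eta T/(r-\eta)$ in place of $\eta T/(3r)$, for $\eta<r$.

**Corollary 4** *In the setting of Theorem 1, if $\eta\le r$ then*

$$R_T(\mathbf u)\le\frac{D(\mathbf u\|\mathbf w^1)}\eta+\frac{\eta T}{3r}.$$

*For every market and every $T\ge8N\log N$, the algorithm $\widetilde{\mathrm{EG}}(\alpha,\eta)$ with uniform $\mathbf w^1$, $\alpha=(N\log N/T)^{1/3}$ and $\eta=\alpha^2/N$ satisfies*

$$R_T(\mathbf u)\le\tfrac{10}3\,(N\log N)^{1/3}\,T^{2/3}.$$

**Proof** Inequality (4) also shows that $\sigma^2\le r/4$. Since $a\le1$, the second inequality of (5) gives

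$$\log Z_t\le Z_t-1\le\frac r2\,(\cosh1-1)\,a^2\le\frac{\eta^2}{3r}.$$

Summing (6) proves the first claim. For the second, note that $\alpha\le1/2$ and $\eta\le\alpha/N$. We may therefore use the first claim in place of Theorem 1 in the proof of Theorem 2, obtaining

$$R_T(\mathbf u)\le2\alpha T+\frac{N\log N}{\alpha^2}+\frac{\alpha T}3=\frac{10}3\,\alpha T.\qquad\blacksquare$$

# 5 Discussion and future research

The proof of Theorem 1 consists of (4), (5) and (6). It differentiates nothing, needs no remainder estimate, and computes a variance only under the portfolio actually held. A reader who takes Hoeffding's lemma as given already has a very short proof of the theorem, so the saving is mainly in what has to be known: that lemma, which carried the difficulty, is no longer needed.

Nor have we reproved the lemma in disguise. For a general distribution on an interval of length one, the variance can be $1/4$, and the comparison in (5) then fails already at $k=1$. The argument succeeds because the update divides each return by the portfolio's own return, which forces the variance down to $1/16$.

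Some slack remains. Corollary 4 shows that the order $1/r^2$ is too pessimistic when $\eta\le r$. It would be interesting to determine the exact worst-case regret of $\mathrm{EG}(\eta)$ as $\eta$ grows past $r$.

# References

[1] J. Arbel, O. Marchal, and H. D. Nguyen. On strict sub-Gaussianity, optimal proxy variance and symmetry for bounded random variables. arXiv:1901.09188, 2019.

[2] G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57:33–45, 1962.

[3] R. Bhatia and C. Davis. A better bound on the variance. *American Mathematical Monthly*, 107(4):353–357, 2000.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[5] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007. arXiv:math/0602629.

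[6] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1):1–29, 1991.

[7] D. P. Helmbold, R. E. Schapire, Y. Singer, and M. K. Warmuth. On-line portfolio selection using multiplicative updates. *Mathematical Finance*, 8(4):325–347, 1998.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[9] V. Jouanne, M. L. Santoni, and M. L. Scullin. Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.

[10] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1):1–63, 1997.

[11] F. Orabona. *Online Learning: A Modern Introduction Using Convex Optimization.* arXiv:1912.13213.

[12] L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In *Algorithmic Learning Theory*, 2017. arXiv:1901.02230.

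[13] C.-E. Tsai, H.-C. Cheng, and Y.-H. Li. Online self-concordant and relatively smooth minimization, with applications to online portfolio selection and learning quantum states. In *Algorithmic Learning Theory*, 2023. arXiv:2210.00997.
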